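# When is uniform treatment optimal? Exactness of averaged models for the mixed control of anthracnose and other reaction–diffusion systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reaction–diffusion systems controlled by continuous and pulse strategies. The boundary is impermeable, the pulse times are fixed, and the reaction terms and costs do not depend on position. We ask when the spatially averaged model gives the true optimal cost.

In dimension at least two, we determine the infimum of the optimal cost over all diffusion tensors, one for each species and depending on space and time. It equals the best lower bound given by those Hamilton–Jacobi subsolutions of the averaged model that are sums of concave functions of one variable. This gives a necessary and sufficient condition for uniform treatment of a uniform initial state to be globally optimal under every diffusion.

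For anthracnose with inhibition pressure $a(t)h(\theta)$, where $h$ is positive and $C^2$, and with no intervention threshold, we obtain a criterion for each fixed domain and diffusion tensor. The averaged model is exact for all seasons $a$, prices and uniform initial states if and only if the untreated and the fully treated reaction terms are both concave. For constant $h$, the mixed control problem then reduces to a shortest path whose lengths are convex programs. For autonomous scalar equations without pulses, we reduce the long-run question on a cylinder to a test involving two patches.

## I. Introduction

Fotsa Mbogne and Thron [1] modelled the control of anthracnose by fungicides, which act continuously, and by pruning, which acts in pulses. They studied a diffusion model together with its spatial average, an ordinary differential equation. For pulse-only control with space-independent data and no intervention threshold, they found that the optimal strategy is uniform in space and independent of the diffusion tensor. Their argument needs the adjoint equation to decouple from the state. This fails when the fungicide is optimized too, a problem whose computation they left open. It also fails when the inhibition pressure depends on the state, as in the original model [2].

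The same question arises throughout spatial management: in a homogeneous environment, can it pay to treat different places differently? Brock and Xepapadeas [3] gave a local criterion of Turing type for the instability of a uniform optimal steady state. Patterned solutions have been computed numerically [4]. Duprez, Hélie, Privat and Vauchelet [5] gave conditions for a constant control to be optimal in a model of population replacement. Occupation measures give global lower bounds for such problems [6], but bounds of this kind need not be sharp [7]. We know of no earlier necessary and sufficient condition for the global optimality of uniform treatment in general nonconvex problems.

Write $V_A(\rho)$ for the optimal cost with diffusion tensors $A$ and initial state $\rho$. For Lipschitz, space-independent data and a domain of dimension at least two, we prove that

$$
\inf_A V_A(\rho)=\max_\varphi\frac1{|\Omega|}\int_\Omega\varphi_0(\rho(x))\,dx .
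$$

Here $\varphi$ ranges over the subsolutions of the averaged problem that are sums of concave functions of the individual species. No convexity of the dynamics or the costs is assumed.

For anthracnose we show that concavity is decisive even when the diffusion tensor is fixed. For example, take the pressure $a(t)(1+b\theta)$ with $b>-1$. Uniform mixed strategies then suffice for all seasons, prices and uniform initial states exactly when $b\ge0$. The model of [1], where $b=0$, lies on the boundary.

Several ingredients come from elsewhere. Duality with subsolutions for ordinary control problems is classical; see Vinter [8]. Separable convex functionals are a standard source of estimates for reaction–diffusion systems [9]. That repeated averaging can exchange the contents of two regions is shown in [10], [11] and [12]. The convexified recursion in Section IV-D resembles those for games with incomplete information [13], [14].

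Section II presents the model, and Section III treats its well-posedness and a splitting approximation. Section IV proves the formula above. Section V treats mixed control of anthracnose, and Section VI treats long-run average costs. Section VII discusses the scope of the results.

## II. System model

### A. Space-dependent model

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain. We write $\langle w\rangle$ for the mean of $w$ over $\Omega$ and normalize $L^p$ norms accordingly. The state $\theta=(\theta_1,\dots,\theta_n)$ takes values in $K=[0,1]^n$, which carries the $\ell^1$ norm. Fix pulse times $0<\tau_1<\dots<\tau_k<T$. The model is

$$
\begin{aligned}
&\partial_t\theta_j=f_j(t,\theta,u(t,x))+\operatorname{div}(A_j(t,x)\nabla\theta_j),\qquad t\ne\tau_i,\\
&\theta(\tau_i^+,x)=G_i(\theta(\tau_i,x),v_i(x)),\qquad \theta(0,x)=\rho(x)\in K,
\end{aligned}\tag{1}
$$

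and the fluxes $A_j\nabla\theta_j$ have zero normal component on $\partial\Omega$. A *strategy* consists of measurable controls $u$ and $v_i$, with values in fixed compact metric spaces. Its cost is

$$
J=\Big\langle\int_0^TL(t,\theta,u)\,dt+\sum_{i=1}^k\ell_i(\theta(\tau_i),v_i)+g(\theta(T))\Big\rangle .
$$

We assume the following.

**(H1)** The functions $f(t,y,u)$ and $L(t,y,u)$ are bounded, measurable in $t$ and continuous in $(y,u)$. The functions $G_i,\ell_i,g$ are continuous, and $G_i$ is $K$-valued. All are Lipschitz in $y\in K$, uniformly in the other variables.

**(H2)** $f_j\ge0$ where $y_j=0$, and $f_j\le0$ where $y_j=1$.

**(H3)** Each $A_j$ is measurable, symmetric, bounded and uniformly positive definite.

We call $A=(A_j)$ a *medium*. The bounds in (H3) may depend on the medium. Set

$$
V_A(\rho)=\inf_{u,v}J,\qquad V_*(\rho)=\inf_AV_A(\rho).
$$

### B. Averaged model

The averaged model is

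$$
\Theta'=f(t,\Theta,u(t)),\qquad\Theta(\tau_i^+)=G_i(\Theta(\tau_i),v_i),\tag{2}
$$

with the same cost. Let $V(y)$ be its infimal cost from $\Theta(0)=y$. Solutions of (2) solve (1), so $V_A(\rho)\le V(\rho)$ for constant $\rho$. We call the averaged model *exact* when equality holds.

An *instant* is a point of $[0,T]$, with each $\tau_i$ counted twice, as $\tau_i<\tau_i^+$. An *arc* from the instant $s$ to the instant $t$ is a triple $(y,z,c)$ such that some strategy steers (2) from $y$ at $s$ to $z$ at $t$ with running and pulse costs totalling $c$. The closure of the set of these arcs is a compact set $\Gamma(s,t)$. A *grid* is a sequence of instants $0=s_0<\dots<s_N=T$ that contains every $\tau_i$ and $\tau_i^+$.

## III. Well-posedness and splitting

### A. Well-posedness

Let $S_A(t,s)$ be the solution operator of the pure diffusion equation, given by Lions' variational theory and acting on each species separately. It is positive and preserves constants and means. Hence it is a contraction in every $L^p$, and Jensen's inequality

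$$
\langle\psi(S_A(t,s)w)\rangle\ge\langle\psi(w)\rangle\tag{3}
$$

holds for scalar $w$ and upper semicontinuous concave $\psi$. For $w\in H^1(\Omega)$, testing the equation with $S_A(t,s)w-w$ gives

$$
\|S_A(t,s)w-w\|_2^2\le\frac12\int_s^t\langle A\nabla w\cdot\nabla w\rangle\,dr.\tag{4}
$$

By density, $S_A(t,s)\to I$ strongly whenever $(t-s)\|A\|_\infty\to0$.

For $t>s$, the operator $S_A(t,s)$ is compact on $L^2$. Indeed, if $w_q\rightharpoonup0$, the Aubin–Lions lemma gives $S_A(\cdot,s)w_q\to0$ in $L^2((s,t)\times\Omega)$, and $\|S_A(r,s)w_q\|_2$ is nonincreasing in $r$.

Extend $f$ by composing it with the projection onto $K$. Duhamel's formula and the contraction principle give a unique weak solution of (1), continuous into $L^2$ between pulses. Testing with $\theta_j^-$ and $(\theta_j-1)^+$ and using (H2) shows that it is $K$-valued.

**Lemma 1.** *On an interval without pulses, fix the control, let $\|A\|_\infty\to0$, and let the initial states converge in $L^1$. Then the solutions of (1) converge in $L^1$, uniformly in time, to the function $\Theta(t,x)$ obtained by solving (2) at each $x$.*

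*Proof.* Subtract the integral equation for $\Theta$ from Duhamel's formula. The terms containing $S_A-I$, applied to the initial value of $\Theta$ and to $f(s,\Theta,u)$, tend to zero by (4) and dominated convergence. Gronwall's lemma controls the remaining terms. ∎

### B. Splitting

A *mixer* is the identity or an operator $S_B(1,0)$, where $B$ is a medium. By rescaling time, every $S_A(t,s)$ is a mixer, and so is every composition of mixers.

A *scheme* consists of a grid, a strategy and mixers $P_0,\dots,P_N$. It starts from $\rho$ and applies $P_m$ to the state at $s_m$. Between consecutive instants, every point $x$ follows (2) with its own controls. The cost of the scheme is the mean of the accumulated costs plus the mean of $g$ after the last mixer.

**Lemma 2.** *There is a constant $M$, independent of the scheme, with the following property. Suppose that just after each $P_m$ the state is replaced by a $K$-valued function at $L^1$ distance $e_m$. Then the cost changes by at most $M\sum_me_m$.*

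*Proof.* Mixers are $L^1$ contractions. A time step of length $\Delta t$ expands distances by at most $e^{\operatorname{Lip}(f)\Delta t}$, and there are only $k$ pulses. So the remaining cost after any mixer is $M$-Lipschitz in the state, for some $M$ depending only on $T$ and the data in (H1). Make the replacements one at a time. ∎

**Proposition 3.** *The infimum of the costs of all schemes is $V_*(\rho)$. Moreover, let $n=1$ and let $B(x)$ be a time-independent medium. If all mixers of a scheme have the form $S_B(r,0)$ with $r\ge0$, its cost is a limit of costs in media $\mu(t)B(x)$.*

*Proof.* Take a scheme. For each $P_m\neq I$, choose a window of length $\varepsilon$ adjacent to $s_m$ and on the same side of every pulse as $s_m$. In this window use the medium defining $P_m$, accelerated and multiplied by $1/\varepsilon$. Elsewhere use $\varepsilon I$, or $\varepsilon B$ for the second assertion. By Duhamel's formula, each window acts as its mixer up to an error $O(\varepsilon)$. Lemma 1 applies between the windows. Hence the costs converge to that of the scheme.

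Conversely, let $\theta$ solve (1), and put $\hat f(s)=f(s,\theta(s),u(s))$. Take a fine grid. Set $P_m=S_A(s_m,s_{m-1})$ after time steps and $P_m=I$ otherwise. On a time step,

$$
\theta(s_m)-P_m\Big[\theta(s_{m-1})+\int_{s_{m-1}}^{s_m}\hat f\,ds\Big]
=\int_{s_{m-1}}^{s_m}S_A(s_m,s)\big(I-S_A(s,s_{m-1})\big)\hat f(s)\,ds .
$$

The sum of the $L^1$ norms of the right sides tends to zero with the mesh, by (4) and dominated convergence.

Between pulses, $\theta$ is uniformly continuous into $L^1$. So the square bracket differs from the step of (2) started at $\theta(s_{m-1})$ by $o(s_m-s_{m-1})$, uniformly in $m$. The same holds for the running costs. Lemma 2 shows that the costs of these schemes tend to $J$. ∎

## IV. Optimal control with arbitrary diffusion

### A. Lower bounds from the averaged model

A *calibration* is a family of functions on $K$, indexed by the instants, of the form

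$$
\varphi_s(y)=\sum_{j=1}^n\varphi_{s,j}(y_j),\qquad\varphi_{s,j}\text{ continuous and concave},
$$

such that

$$
\varphi_s(y)\le c+\varphi_t(z)\quad\text{for all }s<t\text{ and }(y,z,c)\in\Gamma(s,t),\qquad\varphi_T\le g.\tag{5}
$$

This definition involves only the averaged model. For smooth $\varphi$, the first condition in (5) amounts to

$$
\partial_t\varphi+\nabla\varphi\cdot f+L\ge0,\qquad
\varphi_{\tau_i}(y)\le\ell_i(y,v)+\varphi_{\tau_i^+}(G_i(y,v)).
$$

**Proposition 4.** *Every calibration satisfies $\langle\varphi_0(\rho)\rangle\le V_*(\rho)$.*

*Proof.* Along a scheme, add the cost accumulated so far to the mean of $\varphi_s$ at the current state. This sum does not decrease during a step, by (5), or under a mixer, by (3). Apply Proposition 3. ∎

### B. States that diffusion can reach

For the converse we must show that (3) is the only constraint that diffusion imposes.

**Lemma 5.** *Let $d\ge2$ and let $w,w':\Omega\to[0,1]$ be measurable. Then*

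$$
\inf_{P\text{ mixer}}\|w'-Pw\|_1\le\max_{0\le\xi\le1}\big\langle|w'-\xi|-|w-\xi|\big\rangle .
$$

*Proof.* Call a function *reachable* from $w$ if it is an $L^1$ limit of functions $Pw$. This relation is transitive, because mixers are contractions and are closed under composition.

*Step 1: averaging on a set.* For a set $E$ of positive measure, let $\Pi_E$ replace a function on $E$ by its mean over $E$ and leave it unchanged elsewhere. We show that $\Pi_Ew$ is reachable.

Approximate $E$ in measure by finitely many balls in $\Omega$, and join them by chains of small balls. Since $d\ge2$, the added volume can be made arbitrarily small. So we may assume that $E$ is a connected finite union of open balls. The Poincaré inequality holds on such a set.

Take $B=\lambda I$ on $E$ and $B=\lambda^{-1}I$ elsewhere. The operator $P=S_B(1,0)$ is self-adjoint. Let $\lambda\to\infty$. By (4), $Pz\to z$ for every $z\in H^1$ that is constant on $E$. These functions are dense in the range of $\Pi_E$.

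If instead $\Pi_Ez=0$, the spectral theorem gives $\langle B\nabla P^2z\cdot\nabla P^2z\rangle\le\|z\|_2^2$. The Poincaré inequality then gives $(I-\Pi_E)P^2z\to0$, so

$$
\|Pz\|_2^2=\langle z\,(I-\Pi_E)P^2z\rangle\to0 .
$$

Thus $P\to\Pi_E$ strongly.

*Step 2: exchanging two values.* We use the exchange procedure of [10]–[12]. Suppose $w$ is constant on each of two disjoint sets $E,E'$ of equal measure. After an affine change, the two values are $1$ and $0$. Divide each set into $q$ equal parts, and average on $E_i\cup E'_j$ for all $(i,j)$ in lexicographic order. The value $x_{ij}$ produced by the operation $(i,j)$ satisfies

$$
x_{ij}=\tfrac12(x_{i,j-1}+x_{i-1,j}),\qquad x_{i0}=1,\qquad x_{0j}=0 .
$$

So $x_{ij}$ is the probability that a fair coin shows $j$ heads before it shows $i$ tails. The final value on $E_i$ is $x_{iq}$. By the law of large numbers, it tends to zero uniformly for $i\le(1-\varepsilon)q$. The final function therefore tends to $0$ in $L^1(E)$. By conservation of mass it tends to $1$ in $L^1(E')$.

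*Step 3: the estimate.* Both sides of the inequality are continuous in $(w,w')$ for the $L^1$ norm. We may therefore assume that $w$ and $w'$ are constant on the cells of a partition into $q$ sets of equal measure, and regard them as vectors.

Exchange equal parts of two cells and then average on each cell. This replaces two coordinates $(\alpha,\beta)$ by $(t\alpha+(1-t)\beta,\ t\beta+(1-t)\alpha)$, for any $t\in[0,1]$. By the Hardy–Littlewood–Pólya theorem [15, §2.B], finitely many such operations produce $Dw$ for any doubly stochastic matrix $D$.

Let $\uparrow$ denote nondecreasing rearrangement. The minimax theorem and the rearrangement inequality give

$$
\min_D\|w'-Dw\|_1=\max_{\|p\|_\infty\le1}\min_D\langle p\,(w'-Dw)\rangle
\le\max_{\|p\|_\infty\le1}\langle p^\uparrow(w'^\uparrow-w^\uparrow)\rangle .
$$

The last maximum is attained at a vertex $p^\uparrow=(-1,\dots,-1,1,\dots,1)$, where either block may be empty. Choose $\xi\in[0,1]$ with $p^\uparrow(w^\uparrow-\xi)=|w^\uparrow-\xi|$. Since $p^\uparrow(w'^\uparrow-\xi)\le|w'^\uparrow-\xi|$, the lemma follows. ∎

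### C. The exact value

**Theorem 6.** *Assume (H1)–(H3) and $d\ge2$. For every measurable $\rho:\Omega\to K$,*

$$
\inf_AV_A(\rho)=\max\{\langle\varphi_0(\rho)\rangle:\ \varphi\text{ is a calibration}\}.
$$

*In particular, for constant $\rho$, the averaged model is exact in every medium if and only if some calibration satisfies $\varphi_0(\rho)=V(\rho)$.*

*Proof.* By Proposition 4, it is enough to find a calibration with $\langle\varphi_0(\rho)\rangle\ge V_*(\rho)$.

*Step 1: a game on a grid.* Fix a grid, and take $M$ from Lemma 2. Let $\mathcal C$ be the set of functions $\sum_j\psi_j(y_j)$ in which each $\psi_j$ is concave, $M$-Lipschitz and zero at $0$. It is a compact convex subset of $C(K)$.

Let $\pi_m$ be a probability measure on $\Gamma(s_{m-1},s_m)$ for $1\le m\le N$, and let $\pi_{N+1}$ be one on $K$. For $\psi=(\psi^0,\dots,\psi^N)\in\mathcal C^{N+1}$ define

$$
\Lambda(\pi,\psi)=\langle\psi^0(\rho)\rangle+\sum_{m=1}^N\int\big[c+\psi^m(z)-\psi^{m-1}(y)\big]d\pi_m+\int(g-\psi^N)\,d\pi_{N+1}.
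$$

We claim that

$$
\max_\psi\Lambda(\pi,\psi)\ge V_*(\rho)\quad\text{for every }\pi.\tag{6}
$$

The left side is weakly continuous in $\pi$, because $\mathcal C$ is compact. So we may assume that all the measures have finite support and that $\pi_1,\dots,\pi_N$ are carried by actual arcs.

Realize $\pi_m$ as the distribution of a simple map $(y^m,z^m,c^m)$ on $\Omega$, and $\pi_{N+1}$ as that of a simple map $y^{N+1}$. The controls of these arcs define a strategy. With $z^0=\rho$, we have

$$
\max_\psi\Lambda=\sum_{m=1}^N\langle c^m\rangle+\langle g(y^{N+1})\rangle+\sum_{m=0}^N\Delta_m,
\qquad
\Delta_m=\max_{\chi\in\mathcal C}\langle\chi(z^m)-\chi(y^{m+1})\rangle .
$$

The functions $M\sum_j(\xi_j-|y_j-\xi_j|)$, with $\xi\in K$, belong to $\mathcal C$. Applying Lemma 5 to each species therefore gives mixers with

$$
M\|y^{m+1}-P_mz^m\|_1\le\Delta_m+\varepsilon .
$$

By Lemma 2, the scheme with this strategy and these mixers costs at most $\max_\psi\Lambda+(N+1)\varepsilon$. Proposition 3 now gives (6).

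*Step 2: a calibration on the grid.* The function $\Lambda$ is continuous and separately affine on a product of compact convex sets. By Sion's minimax theorem [16], its min–max equals its max–min. Hence some $\psi$ satisfies $\min_\pi\Lambda(\pi,\psi)\ge V_*(\rho)$. Put

$$
b_m=\min_{\Gamma(s_{m-1},s_m)}\big[c+\psi^m(z)-\psi^{m-1}(y)\big],\qquad b_{N+1}=\min_K(g-\psi^N),
$$

and set $\varphi_{s_m}=\psi^m+\sum_{l>m}b_l$. Then $\varphi_T\le g$, and (5) holds for consecutive instants of the grid, hence for all pairs of its instants. Moreover,

$$
\langle\varphi_0(\rho)\rangle=\min_\pi\Lambda(\pi,\psi)\ge V_*(\rho).
$$

*Step 3: removing the grid.* Put $H=T\|L\|_\infty+\sum_i\|\ell_i\|_\infty+\|g\|_\infty$. Following an arc to $T$ shows that $\varphi_{s_m}\le H$. Since $\max\varphi_0\ge-H$, following an arc from $0$ shows that $\max\varphi_{s_m}\ge-2H$. Therefore $|\varphi_{s_m}|\le2H+nM$, independently of the grid.

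Let $\mathcal K$ consist of the functions that obey this bound and differ from an element of $\mathcal C$ by a constant. It is compact. By Tychonoff's theorem, so is the space of all families $(\varphi_s)$ with values in $\mathcal K$.

Each inequality in (5) defines a closed subset of this space, and so does the condition $\langle\varphi_0(\rho)\rangle\ge V_*(\rho)$. Any finite set of instants lies in a grid, so by Step 2 these subsets have the finite intersection property. A point of their intersection is the required calibration. ∎

In the pulse-only problem of [1] without threshold, the averaged value function is affine in the state, and so it is itself a calibration. This accounts for the independence from $A$ observed there.

### D. A single species

For one species and a uniform initial state, a scalar factor $\mu(t)$ in the diffusion is as effective as an arbitrary medium. The value is also given by a recursion.

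Fix a grid. Let $W_0$ equal $0$ at $\rho$ and $+\infty$ elsewhere, and define

$$
\widetilde W_m(z)=\min\{W_{m-1}(y)+c:(y,z,c)\in\Gamma(s_{m-1},s_m)\},\qquad W_m=\operatorname{conv}\widetilde W_m.\tag{7}
$$

Here $\operatorname{conv}$ denotes the lower convex envelope. All these functions are lower semicontinuous, and each is bounded on the compact set where it is finite. Each finite value of $W_m$ is attained by a finite convex combination.

**Theorem 7.** *Let $n=1$ and $d\ge1$, let $\rho$ be constant, and let $B(x)$ be any time-independent medium. Then*

$$
V_*(\rho)=\inf_\mu V_{\mu(t)B}(\rho)=\inf_{\text{grids}}\ \min_{[0,1]}\,(W_N+g).
$$

*Proof.* By (3) and induction, the cost accumulated by a scheme up to $P_m$ is at least the mean of $W_m$ at its state. By Proposition 3, $V_*(\rho)$ is at least the last expression.

It remains to bound the middle expression by the last one. By Proposition 3 again, the following claim suffices, applied with $m=N$ and constant $z$.

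*Claim.* Let $z$ be a simple function with $W_m(z)<\infty$, and let $\varepsilon>0$. Some scheme with mixers $S_B(r,0)$ has, after $P_m$, a state within $\varepsilon$ of $z$ in $L^1$ and an accumulated cost at most $\langle W_m(z)\rangle+\varepsilon$.

The case $m=0$ is trivial. For the induction step, write each value of $z$ as a convex combination that attains $W_m$. Inside each cube of a lattice of mesh $1/q$, divide each level set of $z$ in the corresponding proportions. This gives simple functions $z^q$ with

$$
z^q\rightharpoonup z\ \text{ in }L^2,\qquad\langle\widetilde W_m(z^q)\rangle=\langle W_m(z)\rangle .
$$

First choose $r>0$ so small that $S_B(r,0)z$ is close to $z$. Then use compactness of $S_B(r,0)$ to choose $q$ such that $S_B(r,0)z^q$ is also close to $z$.

By (7), there is a simple map $(y,z^q,c)$ into $\Gamma(s_{m-1},s_m)$ with $W_{m-1}(y)+c=\widetilde W_m(z^q)$. Apply the induction hypothesis to $y$. Continue with the controls of actual arcs close to $(y,z^q,c)$, and take $P_m=S_B(r,0)$. Continuous dependence proves the claim. ∎

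## V. Optimal control of anthracnose with continuous and pulse strategies

We now take $n=1$, controls $u,v_i\in[0,1]$, and

$$
f=a(t)h(\theta)\Big(1-\frac{\theta}{1-\sigma u}\Big),\qquad G_i=v_i\theta,
$$

$$
L=\theta+C(t)u,\qquad\ell_i=c_i(1-v_i)\theta,\qquad g=C_f\theta .
$$

Here $0<\sigma<1$, and $h\in C^2([0,1])$ is positive. The season $a$ and the price $C$ are bounded positive measurable functions, and the prices $c_i,C_f$ are positive. For $h\equiv1$ this is the mixed problem of [1] with space-independent data and threshold $\sigma^*=0$. A nonconstant $h$ restores the state dependence of [2].

Put $\kappa=\sigma/(1-\sigma)$ and

$$
F_0(y)=h(y)(1-y),\qquad F_1(y)=h(y)\Big(1-\frac y{1-\sigma}\Big),\qquad\nu=\frac{(1-\sigma)u}{1-\sigma u}.
$$

Then $f=a(t)[(1-\nu)F_0+\nu F_1]$. Also $0\le\nu\le u$, and $\nu=u$ when $u\in\{0,1\}$.

### A. Averaged model with mixed strategy

Suppose $h\equiv1$. Set $\tau_0=0$, $\tau_{k+1}=T$ and $c_{k+1}=C_f$. For $0\le i<j\le k+1$ define

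$$
D_{ij}=\min_{0\le\nu(\cdot)\le1}\Big\{\int_{\tau_i}^{\tau_j}(\Theta+C\nu)\,dt+c_j\Theta(\tau_j)\Big\},\qquad\Theta'=a\big(1-(1+\kappa\nu)\Theta\big).\tag{8}
$$

The initial value at $\tau_i$ is $\rho$ if $i=0$, and $0$ otherwise.

**Proposition 8.** *For $h\equiv1$, each problem (8) is convex. The value $V(\rho)$ is the length of the shortest increasing path from $0$ to $k+1$ with edge lengths $D_{ij}$.*

*Proof.* By variation of constants, $\Theta(t)$ is a nonnegative superposition of exponentials of affine functionals of $\nu$. So it is convex in $\nu$, a familiar property of positive systems with diagonal control [17]. The objective is also weak-* continuous, so the minimum exists.

For fixed $u$, the original cost is affine in each $v_i$. We may therefore take $v_i\in\{0,1\}$. The indices with $v_i=0$ form a path and divide the season into independent problems. Each has value at least $D_{ij}$, since $u\ge\nu$. Equality holds because $\{0,1\}$-valued controls are weak-* dense among $[0,1]$-valued ones. ∎

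### B. Space-dependent model with mixed strategy

**Theorem 9.** *Fix $h$, $\sigma$, the domain $\Omega$ with $d\ge1$, the horizon, $k\ge1$ pulse times, and one medium $A$. The following are equivalent.*

1. *$V_A(\rho)=V(\rho)$ for every constant $\rho$, every season $a$ and all prices $C,c_i,C_f$.*
2. *$F_0$ and $F_1$ are concave on $[0,1]$.*

*When they hold, every measurable initial state satisfies*

$$
\langle V(\rho)\rangle\le V_A(\rho)\le V(\langle\rho\rangle).\tag{9}
$$

*Proof that 2 implies (9), and hence 1.* Fix a strategy in (2). A convex combination of two solutions is a subsolution, so the flow is concave in the initial state. The cost is then concave too. Taking infima, the averaged value function from any instant is concave, and it is Lipschitz by (H1). By dynamic programming it is a calibration. Proposition 4 gives the first inequality.

Under a uniform strategy, Jensen's inequality shows that $\langle\theta\rangle$ is a subsolution of (2). The cost depends only on this mean and increases with it. This gives the second inequality.

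*Proof that 1 implies 2.* Suppose $F_e''(y_*)>0$ for some $e\in\{0,1\}$ and $y_*\in(0,1)$. We choose prices for which the averaged problem has two equally good ways to proceed, leading to different states near $y_*$. Interlacing them in space and letting diffusion mix the outcomes will beat both.

Until the end of the proof we omit the term $\theta$ from $L$, and we allow $a$ and $C$ to vanish.

*Step 1: the price of delaying the infection.* Let $X$ solve $X'=F_0(X)$ with $X(0)=0$. It is a $C^3$ increasing bijection from $[0,\infty)$ onto $[0,1)$. Write $\Theta=X(\eta)$, and use an internal time $s$ with $ds=a\,dt$. The averaged equation becomes

$$
\frac{d\eta}{ds}=1-\nu\beta(\eta),\qquad\beta=\frac{\kappa X}{1-X},\qquad\frac{\beta'}\beta=\frac{h(X)}X .
$$

Let $X(s_*)=y_*$. Since $\beta'/\beta\to\infty$ at $0$, we can fix $\bar s\in(0,s_*)$ such that

$$
\gamma:=\omega+F_0'(0)>0,\qquad\text{where }\omega=\beta'(\bar s)/\beta(\bar s).
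$$

Let $\delta>0$ be small and take $\rho=X(\delta)$. During a first phase, $s$ runs from $\delta$ to $s_*$. Without control we have $\eta=s$, so we call $\zeta=s-\eta$ the *delay*. We permit two interventions:

- one pulse at $s=\delta$, at the price $c_1=(1+\gamma\delta/4)/X'(\delta)$;
- fungicide for $\bar s\le s\le\bar s+2\delta/\beta(\bar s)$, at the price $\beta(s)$ per unit of internal time.

The pulse creates any delay $\zeta_0\in[0,\delta]$. Since $X''/X'=F_0'(X)$, its cost is

$$
c_1\big(X(\delta)-X(\delta-\zeta_0)\big)=\zeta_0+\tfrac14\gamma\delta\zeta_0-\tfrac12F_0'(0)\zeta_0^2+O(\delta^3).
$$

During spraying, $d\zeta/ds=\nu\beta(s-\zeta)$, so all delays are $O(\delta)$. The fungicide cost is at least

$$
\int\beta(s)\nu\,ds=\int\frac{\beta(s)}{\beta(s-\zeta)}\,d\zeta=\int\big(1+\omega\zeta+O(\delta^2)\big)\,d\zeta ,
$$

with equality for $u\in\{0,1\}$. Thus a final delay $\zeta$ costs at least

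$$
\zeta+\tfrac12\omega\zeta^2+\tfrac12\gamma\,\zeta_0(\delta/2-\zeta_0)+O(\delta^3),
$$

again with equality for such controls. The error terms are uniform over strategies.

Let $R(\zeta)$ be the lower semicontinuous envelope of the infimal cost of the final delay $\zeta$. Its domain is compact. All marginal costs above are $1+O(\delta)$, so $R(\zeta)\ge\zeta/2$, and clearly $R(0)=0$.

Spraying throughout the window adds a delay larger than $\delta$. So for $\zeta\le\delta$, every $\zeta_0\in[0,\zeta]$ is feasible with $u\in\{0,1\}$. The quadratic above is concave in $\zeta_0$, so its minimum is at an endpoint. Hence

$$
R(\zeta)=\zeta+\tfrac12\omega\zeta^2+\tfrac12\gamma\min\{0,\ \zeta(\delta/2-\zeta)\}+O(\delta^3),\qquad0<\zeta<\delta.\tag{10}
$$

*Step 2: a tie.* Let $\Phi$ be the flow map of $F_e$ over a small time $r>0$, chosen independently of $\delta$. We have $\Phi'>0$ and $\Phi''(y_*)=rF_e''(y_*)+o(r)>0$. So $\Phi$ is strictly convex near $y_*$. Put $\Psi(\zeta)=\Phi(X(s_*-\zeta))$. This function is $C^2$, does not depend on $\delta$, and has $\Psi'<0$.

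Take $\zeta_\pm=\delta/2\pm\delta^{3/2}$, and define $p$ by $\Psi(\delta/2)=p\Psi(\zeta_-)+(1-p)\Psi(\zeta_+)$. Then $p=\frac12+O(\delta^{3/2})$, and (10) gives

$$
pR(\zeta_-)+(1-p)R(\zeta_+)-R(\delta/2)=-\tfrac18\gamma\,\delta^{5/2}+O(\delta^3)<0 .
$$

Fix $\delta$ small enough for this to hold and for every attainable $X(s_*-\zeta)$ to lie in the interval where $\Phi$ is strictly convex.

We have shown that $R$ is not convex as a function of $\Psi$. Hence some affine function of $\Psi$ touches $R$ from below at two distinct points. This affine function is positive at the contact point with smaller $\Psi$. It is nonpositive at the largest value $\Psi(0)$. Its slope is therefore negative, and we call it $-C_f$.

Thus $R+C_f\Psi$ attains its minimum $V^\circ$ at two delays $\zeta'\ne\zeta''$. Let $z',z''$ be the corresponding states at the end of the first phase. Strict convexity of $\Phi$ gives

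$$
\frac{R(\zeta')+R(\zeta'')}2+C_f\,\Phi\Big(\frac{z'+z''}2\Big)<V^\circ.\tag{11}
$$

Choose two actual first-phase strategies whose costs and final states are so close to these that (11) persists. We keep the names $z',z''$ for their final states.

*Step 3: the season and the prices.* Fix $t_*\in(\tau_k,T)$. For small $\varepsilon>0$, set

$$
a=\frac{s_*-\delta}\varepsilon\ \text{ on }(\tau_1,\tau_1+\varepsilon),\qquad a=\frac r{T-t_*}\ \text{ on }(t_*,T),\qquad a=0\ \text{ elsewhere}.
$$

The first of these intervals carries the first phase. Put $C(t)=a(t)\beta(s(t))$ in the spraying window. If $e=1$, put $C=0$ on $(t_*,T)$. At all other times put $C=Ha$, and put $c_i=H$ for $i\ge2$, where $H$ is a large constant.

Suppose we remove all the interventions whose price involves $H$. By Gronwall's lemma in internal time, $C_f\Theta(T)$ increases by at most a constant times the sum of the removed dose $\int au\,dt$ and the removed pruning amounts. The constant does not depend on $\varepsilon$, and no other cost increases. So for large $H$ these interventions never help.

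If $e=1$, the control $u=1$ is free on $(t_*,T)$, and it is optimal there by comparison. In both cases the last phase acts by $\Phi$. Hence $V(\rho)=V^\circ$ for every small $\varepsilon$.

*Step 4: a better spatial strategy.* Choose sets $E_q\subset\Omega$ of half the volume whose indicator functions converge weakly to $1/2$. In the first phase, use one of the two chosen strategies on $E_q$ and the other on its complement. Afterwards use no pulses, and take $u=e$ on $(t_*,T)$.

In internal time, the medium during the first phase has size $O(\varepsilon)$. By Lemma 1 and (4), the state at $t_*$ tends as $\varepsilon\to0$ to

$$
S_A(t_*,\tau_1)\big(z'\mathbf 1_{E_q}+z''\mathbf 1_{\Omega\setminus E_q}\big).
$$

By compactness of $S_A(t_*,\tau_1)$, this tends strongly to the constant $(z'+z'')/2$ as $q\to\infty$. The state at $T$ then tends to $\Phi((z'+z'')/2)$. By (11), $V_A(\rho)<V(\rho)$ when $q$ is large and $\varepsilon$ is then taken small.

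Finally, multiply all prices by a constant so large that this gap exceeds $T$. Restoring the term $\theta$ in $L$ adds between $0$ and $T$ to every cost, so a gap remains. Now add a small positive constant to $a$ and to $C$. By Duhamel's formula and Gronwall's lemma, this changes the costs of all strategies by a uniformly small amount, and the gap remains again. Thus statement 1 fails. ∎

For $h=1+by$ with $b>-1$, we have $F_0''=-2b$ and $F_1''=-2b/(1-\sigma)$. The criterion is therefore $b\ge0$. It fails for $h=1+by^2$ whenever $b>0$. The case $h\equiv1$ settles the computational question of [1] for homogeneous fields.

**Corollary 10.** *Let $h\equiv1$ and let $\rho$ be constant. In every domain and every medium, the optimal cost over all space-dependent mixed strategies is the shortest-path length of Proposition 8. It is determined by $(k+1)(k+2)/2$ convex problems, each for a scalar ordinary differential equation.*

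## VI. Optimal control in the long run

Let $n=1$. Suppose there are no pulses and that $f$ and $L$ do not depend on time. The long-run cost of a solution is

$$
\liminf_{T\to\infty}\frac1T\int_0^T\langle L(\theta,u)\rangle\,dt .
$$

A *balanced pair* consists of points $(y^-,u^-)$ and $(y^+,u^+)$ and a weight $p\in[0,1]$ such that, with $f^\pm=f(y^\pm,u^\pm)$,

$$
y^-\le y^+,\qquad f^-\le0\le f^+,\qquad pf^-+(1-p)f^+=0 .
$$

It describes a source patch that feeds a sink patch at a lower or equal level. Its cost is $pL(y^-,u^-)+(1-p)L(y^+,u^+)$.

Let $\lambda_2$ be the least cost of a balanced pair, and let $\lambda_1\ge\lambda_2$ be the least cost of one with $y^-=y^+$. Both minima exist, by compactness and because (H2) gives $f(\cdot,u)$ a zero.

**Theorem 11.** *Under these assumptions:*

1. *The infimum of the long-run cost of the averaged model, over strategies and initial states, is $\lambda_1$.*
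2. *In every domain and medium, every solution has long-run cost at least $\lambda_2$.*
3. *Suppose $\lambda_2<\lambda_1$ and $\Omega$ is a cylinder $(0,1)\times\Omega'$. Then steady states have costs arbitrarily close to $\lambda_2$, for suitable time-independent media $\mu(x_1)I$ and time-independent controls with at most two values.*

*Thus, on a cylinder, a spatial pattern beats all uniform solutions in some medium if and only if $\lambda_2<\lambda_1$.*

*Proof. Lower bounds.* Let $\lambda<\lambda_2$. At a zero of $f$ we have $L\ge\lambda_1>\lambda$. So $|f|$ is bounded away from zero on the compact set $\{L\le\lambda\}$, and $\lambda-L\le H|f|$ everywhere for some $H>0$. Define

$$
q(y)=\max\Big\{-H,\ \sup\Big\{\frac{\lambda-L(y',u')}{f(y',u')}:\ y'\ge y,\ f(y',u')>0\Big\}\Big\}.
$$

This function is nonincreasing, and $|q|\le H$. We claim that

$$
L(y,u)+q(y)f(y,u)\ge\lambda.\tag{12}
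$$

This is immediate if $f(y,u)\ge0$. If $f(y,u)<0$, each $(y',u')$ in the supremum forms a balanced pair with $(y,u)$. The cost of this pair exceeds $\lambda$, which gives

$$
\frac{\lambda-L(y',u')}{f(y',u')}\le\frac{L(y,u)-\lambda}{|f(y,u)|}.
$$

The right side is also at least $-H$, and (12) follows.

Let $\phi$ be a primitive of $q$; it is concave. Integrating (12) along arcs shows that $\varphi_t=\phi-\max\phi+\lambda(T-t)$ is a calibration for $g=0$. By Proposition 4, the cost up to time $T$ is at least $\lambda T-H$. This proves statement 2.

For $\lambda<\lambda_1$, repeat the construction with $y'=y$ in the supremum. Then $q$ is bounded and lower semicontinuous, and (12) holds. Integrating it along a solution of (2) gives the lower bound in statement 1.

*Upper bound in statement 1.* Take an optimal pair with $y^-=y^+=y$. If $f^-<0<f^+$, then $0<y<1$ by (H2). Oscillate between $y$ and $y+\varepsilon$ using $u^+$ and $u^-$. As $\varepsilon\to0$, the fraction of time spent with $u^-$ tends to $p$, so the cost tends to $\lambda_1$. In the remaining cases, every point of positive weight is an equilibrium, and one of them costs at most $\lambda_1$.

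*Statement 3.* Take a pair of cost $\lambda_2<\lambda_1$. It has $y^-<y^+$. It also has $f^-<0<f^+$ and $0<p<1$, since otherwise its points of positive weight would be equilibria.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $p'$ near $p$ and $0<x<1$, put

$$
\theta(x)=y^-+(y^+-y^-)\Big[(1-\varepsilon)\chi\Big(\frac{x-p'}\varepsilon\Big)+\varepsilon(3x^2-2x^3)\Big].
$$

Use $u^-$ for $x<p'$ and $u^+$ for $x>p'$. The integral $\int_0^1f(\theta,u)\,dx$ is continuous in $p'$ and equals $p'f^-+(1-p')f^++O(\varepsilon)$. So it vanishes for some $p'=p+O(\varepsilon)$.

With this choice, let $Q(x)=-\int_0^xf(\theta,u)$. The integrand is $f^-+O(\varepsilon)$ to the left of the transition layer and $f^++O(\varepsilon)$ to its right. For each small $\varepsilon$, both $Q$ and $\theta'$ therefore lie between positive multiples of $x(1-x)$. Hence $\mu=Q/\theta'$ is bounded above and away from zero.

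We have $(\mu\theta')'+f(\theta,u)=0$, with zero flux at both ends. Thus $\theta(x_1)$ is a steady state, and its cost is $\lambda_2+O(\varepsilon)$. ∎

## VII. Discussion

In dimension at least two, Theorem 6 decides from the averaged model alone whether spatial planning can improve on uniform treatment for some diffusion. Either a separable concave calibration excludes this in all media, or some medium and some nonuniform strategy do strictly better. Theorems 7 and 11 make the test explicit for one species.

For anthracnose, Theorem 9 shows that no special medium is needed. Pruning and fungicide are substitutes, and this produces the concave corner in (10). At suitable prices the corner creates two equally good strategies. Any strict convexity of $F_0$ or $F_1$ then rewards interlacing them, in a suitable season. The linear model of [1] has no such convexity, so its averaged version remains exact under mixed control of a uniform initial infection.

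The results concern infimal costs and do not assert that optimal controls exist. The infimum in Theorems 6 and 7 has no common ellipticity bound, so for a single given medium they provide only a lower bound. Space-dependent inhibition pressure and a positive intervention threshold are not covered.
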